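# Price Interventions That Work on Every Network: Hidden Complementarity and Undecidability in Coupled-Activity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who uses premiums or penalties to curb a harmful activity seldom knows the network that links the producers. Call a price instrument *safe* if it never raises aggregate harm, whatever the baseline prices, whichever agents it reaches, and on every weighted undirected network that meets the usual spectral condition. We characterize safety in games with any number of activities, heterogeneous strongly convex costs, convex effort constraints and bilinear network effects. An instrument is safe if and only if best responses are monotone with respect to a single convex cone, along which the instrument pushes and harm falls. With two activities, positive definite network effects and a sign condition on the instrument, this means that the game is supermodular after a linear change of coordinates.

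We then prove that safety is undecidable. This holds for identical agents with quadratic costs, non-negative efforts, 483 activities, and a positive definite matrix of network effects with positive entries. It holds even for the question of whether penalizing an activity can increase that same activity.

We also find all safe instruments in the forestry game of Parasnis and Amin. When cross-activity effects are positive but below their threshold, and agents may specialize, no non-zero instrument is safe. Finally, we determine the exact worst-case effect of any instrument when weighted degrees obey a bound that implies the spectral condition.

## 1 Introduction

Many environmental policies try to move producers from a harmful activity to a benign one by changing prices. Palm oil is a leading example, with premiums for certified output and penalties for clearing protected forest. Producers also influence their neighbors, both within and across activities, so a price change can have the intended effect on its recipient and the opposite effect elsewhere. The links that carry these effects are often concealed. The planner therefore needs guarantees that do not depend on the network.

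Parasnis and Amin [1] found such a guarantee in a two-activity quadratic game. Let $\beta$ be the substitutability between the activities, and let $\delta$ and $\mu$ be the intra-activity and cross-activity network effects. If $\mu<\beta\delta$ and all agents initially pursue both activities, then a premium lowers unsustainable effort on every network meeting their spectral condition. Their game is not supermodular in effort levels, and they obtain the result by calculating with Leontief matrices. This raises three questions.

1. ***Source of the guarantee:*** Can a network-free guarantee have any cause other than strategic complementarity?
2. ***Specialization:*** Does the guarantee survive when some producers pursue only one activity?
3. ***More activities:*** What replaces the test $\mu<\beta\delta$ when there are many crops and practices?

### Our Contributions

1. ***Complementarity is necessary:*** For strongly convex costs and bilinear network effects, an instrument is safe exactly when the game has strategic complementarities with respect to a suitable cone (Theorem 1). With two activities, positive definite network effects and a sign condition on the instrument, the game must be supermodular in some linear coordinates (Theorem 2). This is a converse to the classical comparative statics of supermodular games.
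2. ***Specialization reverses the forestry threshold:*** Suppose $0<\mu<\delta$ and agents may specialize. Then a premium is never safe, and a penalty is safe exactly when $\mu\ge\beta\delta$. For $\mu<\beta\delta$, no non-zero instrument is safe (Theorem 3).
3. ***No general test exists:*** Safety is undecidable in the 483-activity version of the forestry game, with identical agents and any fixed rational $\beta\in(0,1)$ (Theorem 4). Both non-negative efforts and cross-activity effects are needed, since removing either makes the question decidable (Proposition 1).
4. ***Exact worst cases under a degree bound:*** When weighted degrees are bounded tightly enough to imply the spectral condition, we give a formula for the largest possible change in aggregate harm (Theorem 5).

*Notation:* We write $[n]=\{1,\dots,n\}$, $e_a$ for a coordinate vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\rho(G)$ for the spectral radius. Inequalities between vectors or matrices are entrywise. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $|x|_C=(x^\top Cx)^{1/2}$. Positive definite matrices are symmetric.

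## 2 Intervention Design Problem

There are $n$ agents and $m$ activities. Agent $i$ has a type $\theta_i\in\Theta$, faces prices $p_i\in\mathbb R^m$, and chooses efforts $x_i\in\mathbb R^m$ to maximize

$$u_i=p_i^\top x_i-c_{\theta_i}(x_i)+\sum_{j=1}^n g_{ij}\,x_i^\top Dx_j. \tag{1}$$

The network $G=(g_{ij})$ is non-negative with zero diagonal. The diagonal of $D\in\mathbb R^{m\times m}$ holds the intra-activity effects, and its other entries are the cross-activity effects. A cost may equal $+\infty$, which encodes constraints on effort.

**Assumption 1.** Each $c_\theta$ is proper and lower semicontinuous. For a fixed positive definite matrix $C$, each function $c_\theta(x)-\frac12x^\top Cx$ is convex.

Put $\gamma=\|C^{-1/2}DC^{-1/2}\|$, and call $G$ *admissible* if $\gamma\rho(G)<1$. Define the supply map

$$s_\theta(q)=\arg\max_x\{q^\top x-c_\theta(x)\}.$$

On an admissible network there is a unique Nash equilibrium (Lemma 1). It solves

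$$x_i=s_{\theta_i}\Big(p_i+\sum_j g_{ij}Dx_j\Big). \tag{2}$$

Effort $x_i$ causes harm $h^\top x_i$, for a fixed $h\in\mathbb R^m$. An *instrument* is a vector $b\in\mathbb R^m$. Applying it with intensities $t\in\mathbb R^n_{\ge0}$ changes each $p_i$ to $p_i+t_ib$.

**Definition 1 (Safety).** The instrument $b$ is *safe* if applying it does not raise the equilibrium value of $\sum_i h^\top x_i$, for every $n$, every admissible symmetric $G$, all types, all baseline prices and all $t\ge0$.

Allowing every $t\ge0$ follows [1], which asks for monotonicity in each agent's price. It covers partial enrollment and selective enforcement.

Our main example has a single type, with

$$c(x)=\frac12\sum_a(x^a)^2+\beta\sum_{a<a'}x^ax^{a'}\quad\text{on }\mathbb R^m_{\ge0},\qquad 0<\beta<1, \tag{3}$$

so that $C=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top$. The *forestry game* of [1] has a sustainable activity $A$, an unsustainable activity $B$, and

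$$D=\begin{pmatrix}\delta&\mu\\ \mu&\delta\end{pmatrix},\qquad 0<\mu<\delta,\qquad h=e_B.$$

Admissibility is then Assumption 1 of [1]. The *premium* is $b=e_A$ and the *penalty* is $b=-e_B$. The condition $0<\mu<\delta$ says that $D$ is positive definite with positive entries.

### Related Works

***Multi-Activity Network Games:*** The quadratic model is due to Chen, Zenou and Zhou [2]. Kor and Zhou [3] design interventions for general quadratic costs and a known network. Zhang, Parasnis and Amin [4] learn optimal prices by querying agents. Parise and Ozdaglar [5] give sensitivity formulas for constrained games on a given network. The closest network-free result is Theorem 1 of [1].

***Monotone Comparative Statics:*** Supermodularity is the classical sufficient condition for signed responses [6–8]. Milgrom and Shannon [9] prove a converse for decision problems in which the lattice is given and the constraint set varies. Echenique [10] asks when a single game has strategic complementarities in some order. Recent work infers risk preferences from comparative statics [11] and identifies the networks on which relabeling turns substitutes into complements [12]. Here the network varies, and we derive one order that serves for all networks.

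***Invariant Cones and Undecidability:*** The link between non-negative impulse responses and invariant cones comes from positive realization theory [13, 14], and we use that argument in Theorem 1. Common invariant cones in the plane are studied in [15]. Protasov [16] proved that the existence of a common invariant cone is undecidable for general matrices. Encoding Post's correspondence problem in matrix products is also standard [17, 18]. These results allow the matrices to be chosen freely. In our problem they are generated by a single positive definite $D$ and by *all* $2^m$ ways in which an agent can specialize. The main work is to make every unintended specialization harmless.

## 3 Safety of Interventions

Let $\mathcal R$ be the set of Jacobians $\nabla s_\theta(q)$, over all types and all points of differentiability. These matrices are symmetric and positive semidefinite, because $s_\theta$ is the gradient of the convex conjugate $c_\theta^*$.

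**Definition 2 (Certificate).** A *certificate* for $b$ is a closed convex cone $K\subseteq\mathbb R^m$ such that, for all $\theta$, $q$, $\tau\ge0$ and $y\in K$,

$$s_\theta(q+\tau b)-s_\theta(q)\in K,\qquad s_\theta(q+Dy)-s_\theta(q)\in K,\qquad h^\top y\le0.$$

Say that $x'$ is above $x$ when $x'-x\in K$. The three conditions then say that the instrument moves an agent up, that an agent moves up when a neighbor does, and that moving up does not raise harm.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) The instrument $b$ is safe.*

*(ii) For all $k\ge0$ and $R_0,\dots,R_k\in\mathcal R$,*

$$h^\top R_kD\,R_{k-1}D\cdots D\,R_0\,b\le0. \tag{4}$$

*(iii) There is a certificate $K$ for $b$.*

*(iv) On every admissible network, directed or not, and for all types, prices and intensities, applying $b$ raises no agent's harm.*

*Under (iii), every agent's change in effort lies in $K$.*

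*If the conditions fail, then there are undirected trees, with equal link weights and arbitrarily small spectral radius, on which applying $b$ to the root raises aggregate harm at suitable types and prices. There are also paths with these properties on which it raises some agent's harm.*

A common link weight can be absorbed into $D$. The counterexamples are therefore unweighted trees once all network effects are scaled down by one factor. In particular, a small spectral radius cannot rescue an unsafe instrument.

With two activities, the hidden order can be taken to be a lattice order.

**Theorem 2.** *Suppose Assumption 1 holds, $m=2$, $D$ is positive definite, $b,h\ne0$ and $h^\top D^{-1}b\le0$. Then $b$ is safe if and only if there is an invertible matrix $V$ such that every function $y\mapsto c_\theta(Vy)$ is submodular and*

$$V^\top DV\ge0,\qquad V^\top b\ge0,\qquad V^\top h\le0.$$

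In the coordinates $y_i=V^{-1}x_i$, the game is then supermodular on every network, utility has increasing differences in $(y_i,t_i)$, and harm is non-increasing. For the forestry choices of $D$ and $h$, the condition $h^\top D^{-1}b\le0$ holds for every non-negative combination of the premium and the penalty.

**Remark 1.** Theorem 2 fails for three activities, by an obstruction familiar from positive realization [14]. Take unconstrained efforts, cost $\frac12x^\top Cx$ with $C^{-1}=\operatorname{diag}(1,2,4)$, $D=I$, $b=\mathbf 1$ and $h=-(2^{20},-2^{11},1)$. The left side of (4) is $-(2^{k+1}-2^{10})^2$, so $b$ is safe.

If some $V\mathbb R^3_{\ge0}$ with $V$ invertible were a certificate, then $(2^{k+1}-2^{10})^2$ would be a sum of non-negative weights of walks of length $k$ on three vertices. Some walk of length 3 would have positive weight. It contains a closed walk of length 1, 2 or 3, and repeating that closed walk gives a positive term for $k=9$. But the value at $k=9$ is zero.

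## 4 Safe Policies in the Forestry Game

**Theorem 3.** *Consider the forestry game with $0<\mu<\delta$.*

*(i) If $\mu<\beta\delta$, the only safe instrument is $b=0$.*

*(ii) If $\mu\ge\beta\delta$, then $b$ is safe if and only if $b^A\le0$ and $b^B\le\beta b^A$.*

*(iii) Suppose $\mu\le\beta\delta$ and every agent has $x_i^A>0$ before the intervention. Then an instrument with $b^A\ge0$ and $b^B\le\beta b^A$ raises no agent's unsustainable effort, on any admissible network.*

*Parts (i) and (ii) remain true if all prices are required to be positive.*

Part (iii) recovers the guarantee of [1], and its proof explains it. While the constraint $x^A\ge0$ is slack, the game is supermodular in the coordinates $(x^A+\beta x^B,\,-x^B)$. That constraint does not define a sublattice in these coordinates, and part (i) shows that no other order can replace this one.

**Example (A penalty that backfires).** Let $\beta=0.5$, $\delta=0.04$ and $\mu=0.01$. Take the unweighted tree in which the root has 100 children and each child has 100 leaves. Then $\mu<\beta\delta$ and $\gamma\rho(G)=0.06\sqrt{200}<1$. The entries below follow from (2). The last column is the derivative with respect to a penalty on the root.

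| Agent | Prices $(p^A,p^B)$ | Efforts $(x^A,x^B)$ | Marginal response |
|---|---|---|---|
| Root | $(1,\ 255)$ | $(0,\ 290)$ | $(0,\ -248)/245$ |
| Each child | $(27.1,\ 0.5)$ | $(35,\ 0)$ | $(-3,\ 0)/245$ |
| Each leaf | $(0.1,\ 1.15)$ | $(1,\ 1)$ | $(-0.14,\ 0.04)/245$ |

The root cuts its unsustainable effort. Its fully sustainable neighbors lose spillovers and contract, and their own neighbors shift toward activity $B$. Aggregate unsustainable effort rises at the rate $152/245$.

## 5 Undecidability of Safety

Two features of the forestry game are non-negative efforts and cross-activity effects. If either is absent, safety can be tested for any number of activities.

**Proposition 1.** *Suppose there is one type, with cost $\frac12x^\top Cx$ for a positive definite $C$.*

*(i) If efforts are unconstrained, $D$ is symmetric and the data are rational, then safety is decidable.*

*(ii) Suppose efforts are non-negative, $D$ is diagonal with positive diagonal entries, $b,h\ne0$, and the graph of non-zero off-diagonal entries of $C$ is connected. Then $b$ is safe if and only if there are signs $\sigma_a\in\{\pm1\}$ with*

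$$\sigma_a\sigma_{a'}C_{aa'}\le0\ \ (a\ne a'),\qquad \sigma_ab^a\ge0,\qquad \sigma_ah^a\le0.$$

The sign pattern in (ii) is Morishima's [19]. When both features are present, no test exists.

**Theorem 4.** *Fix a rational $\beta\in(0,1)$. Let $m=483$, give every agent the cost (3), and fix an activity $B$, with $h=e_B$. No algorithm can decide, given a rational positive definite matrix $D$ with positive entries, whether the penalty $b=-e_B$ is safe.*

*It is also undecidable whether the penalty can raise some agent's effort in $B$ on an admissible weighted path. Both statements remain true if all prices are required to be positive.*

Each of these games has a unique equilibrium, which maximizes a concave quadratic potential. The difficulty comes from asking for a guarantee over all networks and prices.

The proof has three steps.

1. By Theorem 1, safety depends on chains of agents, each active in some set of activities. We single out fifteen sets, called blocks, and construct two signals that the cost (3) keeps separate on blocks and mixes positively on every other non-empty set.
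2. We add weak network effects under which a chain of blocks tests a candidate solution of Post's correspondence problem.
3. We show that the two strong signals force the correct sign on all chains except those that carry out this test.

**Corollary 1.** *Among the games in Theorem 4:*

*(i) there is one in which the penalty is safe but has no semialgebraic certificate, and in particular no polyhedral one;*

*(ii) no computable function of $D$ bounds the size of the smallest network on which an unsafe penalty raises aggregate harm.*

## 6 Networks of Bounded Degree

The trees in Theorem 1 may have large weighted degrees. A planner who can bound the degrees obtains a quantitative guarantee. Define

$$W_r(b)=\sup_{k\ge0,\ R_0,\dots,R_k\in\mathcal R}\ \sum_{\ell=0}^k r^\ell\,h^\top R_\ell D\cdots DR_0\,b. \tag{5}$$

**Theorem 5.** *Suppose Assumption 1 holds, $r>0$ and $\gamma r<1$. Over all symmetric networks with row sums at most $r$, all types, all prices and all non-zero $t\ge0$,*

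$$\sup\ \frac{\text{change in aggregate harm}}{\sum_i t_i}=W_r(b).$$

*The function $W_r$ is convex and positively homogeneous. Restricting (5) to $k\le k_0$ changes it by at most $|h|_{C^{-1}}|b|_{C^{-1}}(\gamma r)^{k_0+1}/(1-\gamma r)$.*

The instruments that work on all such networks thus form the convex cone $\{b:W_r(b)\le0\}$. For the cost (3), the set $\mathcal R$ is finite (Lemma 4), so $W_r$ can be computed to any accuracy from rational data.

***Policy Recommendations:*** In the forestry game, an estimate showing $\mu<\beta\delta$ does not by itself guarantee that a targeted premium or penalty will work. It does if every producer is active in the sustainable activity. If $\beta\delta\le\mu<\delta$, a penalty works without that information. In other cases, a bound on degrees lets the planner assess an instrument through (5).

## 7 Conclusion

In games of the form (1) under Assumption 1, every network-free guarantee for a targeted price instrument comes from strategic complementarity in some order. In the forestry game we identified these orders explicitly. With many activities, their existence is undecidable.

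We have not tried to minimize the number 483, and we do not know whether safety is decidable for three activities. We also have not characterized instruments that must reach all agents equally, which is a different question. For example, when $D$ and $G$ are symmetric, a uniform penalty cannot raise the penalized aggregate, by revealed preference applied to the potential.

## A Proof of Theorem 1

Assumption 1 holds throughout.

**Lemma 1.** *We have $|s_\theta(q)-s_\theta(q')|_C\le|q-q'|_{C^{-1}}$. On an admissible network, the equilibrium is unique, is Lipschitz in prices, and is the limit of simultaneous best responses from any starting point.*

*Proof.* Strong convexity gives $(q-q')^\top(s_\theta(q)-s_\theta(q'))\ge|s_\theta(q)-s_\theta(q')|_C^2$, which yields the first claim.

Next, $|Dy|_{C^{-1}}\le\gamma|y|_C$. Suppose two effort profiles have agentwise $C$-distances $d\in\mathbb R^n_{\ge0}$. Their best responses then have distances at most $\gamma Gd$. Since $\rho(\gamma G)<1$, some iterate of the best-response map is a contraction.

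Finally, equilibria at prices $p$ and $p'$ satisfy $d\le(I-\gamma G)^{-1}\big(|p_i-p_i'|_{C^{-1}}\big)_{i\in[n]}$. $\square$

**Lemma 2.** *For all $\theta,q,v$, the vector $s_\theta(q+v)-s_\theta(q)$ lies in the closed convex hull of $\{Rv:R\in\mathcal R\}$. A closed convex cone $K$ is a certificate if and only if $h^\top y\le0$ on $K$ and*

$$Rb\in K,\qquad RDK\subseteq K\qquad\text{for all }R\in\mathcal R. \tag{6}$$

*Proof.* By the theorems of Rademacher and Fubini, for almost every $q'$ the map $s_\theta$ is differentiable at $q'+\tau v$ for almost every $\tau$. For such $q'$,

$$s_\theta(q'+v)-s_\theta(q')=\int_0^1\nabla s_\theta(q'+\tau v)\,v\,d\tau.$$

Letting $q'\to q$ proves the first claim. It follows that (6) implies the first two conditions of Definition 2. Differentiating those conditions gives the converse. $\square$

The next lemma isolates one product of Jacobians on an undirected network.

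Fix $R_\ell=\nabla s_{\theta_\ell}(q_\ell)$ for $0\le\ell\le k$. Take the rooted tree of depth $k$ in which each non-leaf has $N$ children, and give every link the weight $\omega$. Its spectral radius is at most $2\omega\sqrt N$. Give the agents at level $\ell$ the type $\theta_\ell$ and the prices

$$p_\ell=q_\ell-\omega D\bar x_{\ell-1}-\omega ND\bar x_{\ell+1},\qquad \bar x_\ell=s_{\theta_\ell}(q_\ell), \tag{7}$$

where $\bar x_{-1}=\bar x_{k+1}=0$. By (2), the efforts $\bar x_\ell$ form an equilibrium.

**Lemma 3.** *Apply $b$ to the root with intensity $\tau$. When $\omega^2N$ is small, the effort of each level-$\ell$ agent has derivative $\omega^\ell z_\ell$ at $\tau=0$, where*

$$z_\ell\to R_\ell D\cdots DR_0b\qquad\text{as }\omega^2N\to0.$$

*The derivative of aggregate harm is*

$$\sum_{\ell=0}^k(\omega N)^\ell\,h^\top z_\ell. \tag{8}$$

*Proof.* For small $\omega^2N$ the tree is admissible. By uniqueness, agents on the same level choose the same effort. Write its change as $\omega^\ell y_\ell(\tau)$, which is $O(\tau)$ by Lemma 1. Linearizing (2) gives

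$$y_\ell=R_\ell\big(\tau b\,1_{\{\ell=0\}}+Dy_{\ell-1}+\omega^2N\,Dy_{\ell+1}\big)+o(\tau),$$

with $y_{-1}=y_{k+1}=0$. At $\omega^2N=0$, this linear system is block triangular with identity diagonal, and its solution is $\tau R_\ell D\cdots DR_0b$. For small $\omega^2N$ it remains invertible, and its solution varies continuously. Since level $\ell$ has $N^\ell$ agents, (8) follows. $\square$

**Proof of Theorem 1.**

*(i)⇒(ii).* Suppose the left side of (4) is positive for some $R_0,\dots,R_k$. In Lemma 3, put $\omega=N^{-2/3}$ and let $N\to\infty$. Then $\omega\sqrt N\to0$ and $\omega N\to\infty$. The term $\ell=k$ dominates (8), which is therefore eventually positive. A small $\tau>0$ then raises aggregate harm.

Alternatively, put $N=1$ and let $\omega\to0$. The last agent's harm then rises on a path. This also proves the assertions about counterexamples.

*(ii)⇒(iii).* Let $K$ be the closed convex cone generated by all the vectors $R_kD\cdots DR_0b$. It satisfies (6), and $h^\top y\le0$ on $K$ by (4).

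*(iii)⇒(iv).* Let $x^0$ be the baseline equilibrium, and put $q_i=p_i+\sum_jg_{ij}Dx_j^0$. Suppose $x_j-x_j^0\in K$ for every $j$. Then $y_i=\sum_jg_{ij}(x_j-x_j^0)$ lies in $K$, and

$$s_{\theta_i}(q_i+t_ib+Dy_i)-s_{\theta_i}(q_i)\in K+K=K.$$

Hence best responses at the new prices, started from $x^0$, keep every agent's change in $K$. By Lemma 1 they converge to the new equilibrium. Since $K$ is closed, the equilibrium changes lie in $K$, and no agent's harm rises.

*(iv)⇒(i).* Sum over the agents. $\square$

We record what Theorem 1 requires for quadratic costs. For $S\subseteq[m]$, let $R_S$ be $(C_{SS})^{-1}$ padded with zeros, with $R_\emptyset=0$.

**Lemma 4.** *For the single cost $\frac12x^\top Cx$ on $\mathbb R^m_{\ge0}$, we have $\mathcal R=\{R_S:S\subseteq[m]\}$. If $C$ has positive entries, the counterexamples in Theorem 1 can be given positive prices.*

*Proof.* We always have $s(q)=R_Sq$, where $S$ is the support of $s(q)$. Suppose $R=\nabla s(q)$. For each $v$, a single set $S$ is the support of $s(q+\tau v)$ along some sequence $\tau\downarrow0$, and so $Rv=R_Sv$. Since $\mathbb R^m$ is not a finite union of proper subspaces, $R=R_S$ for some $S$.

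Conversely, at $q=C\mathbf 1_S-\eta\mathbf 1_{[m]\setminus S}$ with $\eta>0$, the optimum is $\mathbf 1_S$ with strict complementary slackness. Hence $\nabla s(q)=R_S$.

Now suppose $C$ has positive entries. The sets in a violation of (4) are non-empty, so taking $\eta$ small gives vectors $q_\ell>0$. Since $s$ is positively homogeneous, replacing $q_\ell$ by $N^{-\ell/2}q_\ell$ preserves the Jacobian. The prices (7) become $N^{-\ell/2}\big(q_\ell+O(\omega\sqrt N)\big)$. They are eventually positive, and they remain so for small $\tau$. $\square$

## B Proof of Theorem 2

*Sufficiency.* By Topkis's theorem [6], the unique maximizer of $(V^\top q)^\top y-c_\theta(Vy)$ is non-decreasing in $V^\top q$ when $c_\theta(V\cdot)$ is submodular. The three inequalities therefore make $V\mathbb R^2_{\ge0}$ a certificate. This argument works for any $m$ and does not use the hypotheses on $D$, $b$ and $h$ in the first sentence of the theorem.

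*Necessity.* The substitution $x\mapsto D^{1/2}x$ replaces $D,b,h$ by $I,D^{-1/2}b,D^{-1/2}h$. We may thus assume $D=I$. Put $d=-h$, so that $d^\top b\ge0$.

Each $R\in\mathcal R$ is either a non-negative multiple of $I$ or has the form $\lambda I+\nu uu^\top$, with $\lambda\ge0$, $\nu>0$ and $\|u\|=1$. Let $U$ contain one unit vector from each line $\mathbb Ru$ that arises in this way. Since $(R/(\lambda+\nu))^j\to uu^\top$, taking limits in (4) gives

$$(d^\top u_1)(u_1^\top u_2)\cdots(u_k^\top b)\ge0\qquad\text{for all }u_1,\dots,u_k\in U. \tag{9}$$

We claim that the signs of the vectors in $U$ can be chosen so that all inner products within $U\cup\{d,b\}$ are non-negative. If distinct members of $U$ are orthogonal, this follows from (9) with $k=1$.

Otherwise $U$ contains two vectors that are neither parallel nor orthogonal, and every non-zero vector in the plane is non-orthogonal to at least one of them. Call a sequence of vectors a *route* if its interior terms lie in $U$ and consecutive terms are non-orthogonal. Its sign is the sign of the product of consecutive inner products, which does not depend on the signs of the interior terms.

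Each $u\in U$ is joined by routes to $d$ and to $b$. By (9), every route from $d$ to $u$ has the same sign as every route from $u$ to $b$. Choose the sign of $u$ to make this common sign positive. Then $d^\top u\ge0$ and $u^\top b\ge0$. Extending a route from $d$ to $u$ by one step shows that $u^\top u'\ge0$ for all $u'\in U$. This proves the claim.

Non-zero planar vectors with pairwise non-negative inner products lie in a closed sector of angle $\pi/2$. Use the sides of that sector as orthonormal coordinate axes. Then $D=I$, $b\ge0$, $h\le0$, and every $R\in\mathcal R$ is entrywise non-negative. By Lemma 2, $s_\theta=\nabla c_\theta^*$ is order-preserving, so $c_\theta^*$ is supermodular.

It remains to show that $c=c_\theta$ is submodular. Take $y,y'$ with $y_1\ge y_1'$ and $y_2\le y_2'$. For any $q,q'$, put

$$\hat q=(\max\{q_1,q_1'\},\min\{q_2,q_2'\}),\qquad \hat q'=(\min\{q_1,q_1'\},\max\{q_2,q_2'\}).$$

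The pair $\{q,q'\}$ is either $\{\hat q,\hat q'\}$ or $\{\hat q\vee\hat q',\hat q\wedge\hat q'\}$. In both cases $c^*(\hat q)+c^*(\hat q')\le c^*(q)+c^*(q')$. The rearrangement inequality in each coordinate then gives

$$\begin{aligned}q^\top(y\vee y')-c^*(q)+q'^\top(y\wedge y')-c^*(q')&\le\hat q^\top y-c^*(\hat q)+\hat q'^\top y'-c^*(\hat q')\\&\le c(y)+c(y').\end{aligned}$$

Taking the supremum over $q,q'$ yields $c(y\vee y')+c(y\wedge y')\le c(y)+c(y')$. $\square$

## C Proof of Theorem 3

By Lemma 4, $\mathcal R=\{0,\ e_Ae_A^\top,\ e_Be_B^\top,\ C^{-1}\}$, and counterexamples can be given positive prices.

*(i)* Suppose $b\ne0$ has a certificate $K$. By (6), $K$ contains $b^Ae_A$ and $b^Be_B$. It therefore contains $\sigma e_A$ or $\sigma e_B$ for some sign $\sigma$. Since $\mu>0$, applying $e_Ae_A^\top D$ and $e_Be_B^\top D$ shows that it contains both. The condition on harm forces $\sigma=-1$.

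Then $K$ contains $-C^{-1}De_A$, whose $B$-coordinate is $(\beta\delta-\mu)/(1-\beta^2)>0$. This is a contradiction.

*(ii)* Necessity follows from two instances of (4):

$$e_B^\top(e_Be_B^\top)D(e_Ae_A^\top)b=\mu b^A\le0,\qquad e_B^\top C^{-1}b=\frac{b^B-\beta b^A}{1-\beta^2}\le0.$$

For sufficiency, let

$$L=\operatorname{cone}\{(0,1),(1,\beta)\}=\{q:q^A\ge0,\ q^B\ge\beta q^A\},\qquad K_0=\operatorname{cone}\{(1,0),(-\beta,1)\}.$$

Then $-b\in L$, $C^{-1}L=K_0$ and $L\subseteq\mathbb R^2_{\ge0}\subseteq K_0$. Hence $RL\subseteq K_0$ for every $R\in\mathcal R$.

The generators of $K_0$ are mapped by $D$ to $(\delta,\mu)$ and $(\mu-\beta\delta,\ \delta-\beta\mu)$. Both lie in $L$, because $\mu\ge\beta\delta$ and $(1+\beta^2)\delta\ge2\beta\mu$. Thus $-K_0$ is a certificate.

*(iii)* Drop the constraint $x^A\ge0$, and let $V$ have columns $(1,0)$ and $(\beta,-1)$. The cost becomes $\frac12y_1^2+\frac12(1-\beta^2)y_2^2$ on $\{y_2\le0\}$, which is separable and hence submodular. The matrix $V^\top DV$ is positive definite, with off-diagonal entry $\beta\delta-\mu\ge0$. Also,

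$$V^\top b=(b^A,\ \beta b^A-b^B)\ge0,\qquad V^\top h=(0,-1).$$

By the sufficiency argument in Appendix B, $V\mathbb R^2_{\ge0}$ is a certificate for the relaxed game. So in that game no $x_i^A$ falls and no $x_i^B$ rises.

The baseline equilibrium has $x^A>0$, so it is also the equilibrium of the relaxed game. The new relaxed equilibrium therefore has $x^A>0$ as well, and is the equilibrium of the original game. $\square$

## D Proof of Proposition 1

*(i)* Here $\mathcal R=\{C^{-1}\}$, so (4) reads $h^\top(C^{-1}D)^kC^{-1}b\le0$. The matrix $C^{-1}D$ is diagonalizable with real algebraic eigenvalues. For $k\ge1$ of a fixed parity, the expression is therefore $\sum_j\alpha_j\nu_j^k$, with computable real algebraic coefficients and distinct $\nu_j>0$. Either it vanishes identically, or its leading term fixes its sign beyond a computable index. The remaining values can be checked directly.

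*(ii)* Let $K$ be a certificate. By (6), $b^ae_a\in K$ for each $a$, so $K$ contains a signed coordinate vector. Suppose $\sigma e_a\in K$ and $C_{aa'}\ne0$ for some $a'\ne a$. Applying $R_{\{a'\}}DR_{\{a,a'\}}D$ shows that $-\sigma\operatorname{sgn}(C_{aa'})e_{a'}\in K$.

By connectedness, $K$ contains some $\sigma_ae_a$ for every $a$. If it contained both signs for one $a$, it would do so for all, contradicting $h\ne0$. The signs are therefore unique, and the three stated conditions follow.

Conversely, given such signs, apply the sufficiency argument in Appendix B with $V=\operatorname{diag}(\sigma)$. $\square$

## E Proof of Theorem 4

Put $\kappa=(1-\beta)/\beta$ and $e=e_B$. For the cost (3),

$$P_S:=(1-\beta)R_S=\operatorname{diag}(\mathbf 1_S)-\frac{\mathbf 1_S\mathbf 1_S^\top}{|S|+\kappa}. \tag{10}$$

This matrix has norm at most 1 and is positive definite on vectors supported on $S$. By Theorem 1 and Lemma 4, the penalty is safe if and only if

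$$\Phi(S_0,\dots,S_k):=e^\top P_{S_k}D\cdots DP_{S_0}e\ge0 \tag{11}$$

for all sequences of sets. The same results show that (11) also settles the versions with paths and with positive prices. Only sequences of non-empty sets with $k\ge1$ and $B\in S_0\cap S_k$ can violate (11).

Divide the activities into $Q_0=\{B,B_1,B_2\}$ and fifteen *blocks* $Q_1,\dots,Q_{15}$ of 32 activities each. Split each block into two halves of 16. Call $Z_1=\{B,B_1\}$ and $Z_2=\{B,B_2\}$ the *ports*.

### Step 1: Two signals that recognize the blocks

**Lemma 5.** *There are rational vectors $f^1,f^2$ with positive entries, depending only on $\beta$, with the following properties.*

*(a) For non-empty $S$, we have $(f^1)^\top P_Sf^2\ge0$, with equality exactly when $S$ is a block.*

*(b) For $S\ni B$ and $a\in\{1,2\}$, we have $(f^a)^\top P_Se\ge0$, with equality exactly when $S=Z_a$.*

*(c) The restrictions of $f^1,f^2$ to a block span the same plane as the indicators of its two halves.*

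*Proof.* We first construct vectors $\hat f^1,\hat f^2$ that satisfy (a) for sets contained in a single $Q_j$.

On a block, let $w$ equal $+1$ on one half and $-1$ on the other. Put

$$\hat f^1=\mathbf 1+\eta_1w,\qquad \hat f^2=\mathbf 1-\eta_2w,\qquad \eta_1\eta_2=\eta^2,\qquad \eta:=\sqrt{\frac{\kappa}{32+\kappa}}.$$

By (10), the value of $(\hat f^1)^\top P_S\hat f^2$ on the whole block is $32(1-\eta^2)-32^2/(32+\kappa)=0$. If $\eta_1=\eta_2=\eta$, its value on a non-empty proper subset $S$ is

$$|S|(1-\eta^2)-\frac{|S|^2-\eta^2(w^\top\mathbf 1_S)^2}{|S|+\kappa}\ \ge\ |S|\Big(\frac{32}{32+\kappa}-\frac{|S|}{|S|+\kappa}\Big)>0.$$

These finitely many strict inequalities persist for rational $\eta_1,\eta_2\in(0,1)$ that are close to $\eta$ and have product $\eta^2$.

On $Q_0$, in the order $(B,B_1,B_2)$, put $\hat f^1=(\beta,1,\alpha)$ and $\hat f^2=(\beta,\alpha,1)$. When $\alpha=\beta$, the vector $\hat f^a$ is column $B_a$ of $C_{Q_0Q_0}$. So $R_S\hat f^a=e_{B_a}$ whenever $B_a\in S\subseteq Q_0$, and then $(\hat f^1)^\top R_S\hat f^2=\beta$. For $S=\{B\}$ the value is $\beta^2$. Fix a positive rational $\alpha<\beta$ close enough to $\beta$ that all these values stay positive.

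Now set $f^a=\zeta^j\hat f^a$ on $Q_j$, for a small rational $\zeta>0$. This preserves (a) within each $Q_j$ and gives (c).

Suppose $S$ meets more than one $Q_j$. Let $j$ be the least index that it meets, and put $S'=S\cap Q_j$. As $\zeta\to0$,

$$\zeta^{-2j}(f^1)^\top P_Sf^2\ \longrightarrow\ \sum_{i\in S'}\hat f^1_i\hat f^2_i-\frac{(\mathbf 1_{S'}^\top\hat f^1)(\mathbf 1_{S'}^\top\hat f^2)}{|S|+\kappa}.$$

Since $|S|>|S'|$, the limit strictly exceeds $(\hat f^1)^\top P_{S'}\hat f^2\ge0$. Hence (a) holds for small $\zeta$.

Finally, for $S\ni B$,

$$(|S|+\kappa)(f^a)^\top P_Se=(1-\beta)+\sum_{i\in S}(\beta-f_i^a).$$

The summand is zero for $i=B$ and equals $\beta-1$ for $i=B_a$. For small $\zeta$, every other summand is positive. This proves (b). $\square$

For $j\ge1$, let $f^{a,j}$ equal $f^a$ on $Q_j$ and zero elsewhere. Let $\mathcal V$ be the orthogonal complement of all the vectors $f^{a,j}$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. This projection is rational. Put

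$$H_a=\sum_{j=1}^{15}f^{a,j}(f^{a,j})^\top,\qquad a=1,2.$$

For every block $Q$, the three spaces

$$\mathcal V,\qquad \mathbb Rf^1+\operatorname{range}H_1,\qquad \mathbb Rf^2+\operatorname{range}H_2 \tag{12}$$

are mutually orthogonal for the form $(x,y)\mapsto x^\top P_Qy$. For the last two, this is Lemma 5(a). For $\mathcal V$, it follows from (10) and Lemma 5(c).

### Step 2: Encoding a computation in the blocks

An instance of Post's correspondence problem consists of pairs of words $(\mathsf x_\sigma,\mathsf y_\sigma)$. A solution is a non-empty sequence of indices for which the two concatenations agree. Whether a solution exists is undecidable for five pairs [20]. We may take the alphabet to be $\{1,2\}$.

Read words as base-3 integers, which is an injective encoding. Appending pair $\sigma$ changes the two integers $(X,Y)$ by an affine map. It therefore acts on $(1,X,Y,X^2,XY,Y^2)$ by an integer $6\times6$ matrix $A_\sigma$. Let $v=(1,0,0,0,0,0)$, and let $u$ be the coefficient vector of $(X-Y)^2-1$. Then

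$$u^\top A_{\sigma_\ell}\cdots A_{\sigma_1}v<0\quad\Longleftrightarrow\quad\sigma_1,\dots,\sigma_\ell\text{ is a solution}\qquad(\ell\ge1). \tag{13}$$

Divide $u$, $v$ and the $A_\sigma$ by positive integers so that each has norm at most 1. This preserves (13).

Label the fifteen blocks by pairs $j=(\sigma,\pi)\in[5]\times\mathbb Z_3$. For distinct $j=(\sigma,\pi)$ and $j'=(\sigma',\pi')$, define the $8\times8$ matrix

$$T_{j'j}=\begin{cases}A_{\sigma'}\oplus\begin{pmatrix}1&1\\0&1\end{pmatrix}&\text{if }\pi'=\pi+1\quad(\text{a forward step}),\\[6pt] T_{jj'}^\top&\text{if }\pi'=\pi-1,\\[2pt] 0&\text{if }\pi'=\pi.\end{cases}$$

Put $\xi_j=(A_\sigma v,1,0)$ and $\chi=(u,0,1)$.

Split each half of $Q_j$ into four quadruples. Let $E_j$ be the $m\times8$ matrix whose columns equal $\frac12(1,-1,1,-1)$ on the respective quadruples and zero elsewhere. These columns are orthonormal and lie in $\mathcal V$. Define

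$$J=\sum_jE_j(\xi_je_{B_1}^\top+\chi e_{B_2}^\top),\qquad \tilde H=J+J^\top+\sum_{j\ne j'}E_{j'}T_{j'j}E_j^\top.$$

The matrix $\tilde H$ is symmetric, and its range lies in $\mathcal V$. Choose an integer $\Lambda>\|\tilde H\|$ and put

$$H_0=\tilde H+\Lambda\Pi+\Lambda\sum_jE_j\left(0_{6\times6}\oplus\begin{pmatrix}1&1\\1&1\end{pmatrix}\right)E_j^\top.$$

Then $H_0$ is positive semidefinite with range exactly $\mathcal V$.

**Lemma 6.** *The instance has a solution if and only if*

$$\Psi=e^\top P_{Z_2}H_0\,P_{Q_{j_\ell}}H_0\cdots P_{Q_{j_1}}H_0\,P_{Z_1}e$$

*is negative for some sequence of $\ell\ge0$ blocks.*

*Proof.* We have $P_{Z_a}e=e-(e+e_{B_a})/(2+\kappa)$, and the principal submatrix of $H_0$ on $Q_0$ is $\Lambda I$. Hence $\Psi>0$ when $\ell=0$.

Define $T_{jj}=\Lambda\left(I_6\oplus\begin{pmatrix}2&1\\1&2\end{pmatrix}\right)$. By construction,

$$P_{Q_j}H_0P_{Z_1}e=-\frac{E_j\xi_j}{2+\kappa},\qquad P_{Q_j}H_0P_{Z_2}e=-\frac{E_j\chi}{2+\kappa},\qquad P_{Q_{j'}}H_0E_j=E_{j'}T_{j'j}.$$

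Since $P_{Q_j}E_j=E_j$, for $\ell\ge1$ we obtain

$$(2+\kappa)^2\Psi=\chi^\top T_{j_\ell j_{\ell-1}}\cdots T_{j_2j_1}\xi_{j_1}.$$

We may assume that no factor is the zero matrix. After we remove the positive factors $\Lambda$, the first six coordinates contribute a number of absolute value at most 1.

The last two coordinates contribute the $(2,1)$ entry of a product of $2\times2$ matrices. Each factor is entrywise at least $I$. Its $(2,1)$ entry is 0 for a forward step and 1 for any other step.

If some step is not forward, this second contribution is at least 1, so $\Psi\ge0$. If all steps are forward, it is 0, and $\Psi$ has the sign of $u^\top A_{\sigma_\ell}\cdots A_{\sigma_1}v$. Every index sequence is realized by forward steps, so (13) completes the proof. $\square$

### Step 3: Controlling all other patterns of specialization

Divide $H_0,H_1,H_2$ by positive integers so that each has norm at most 1. This does not affect Lemma 6.

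Let $\lambda\in(0,1]$ be a rational lower bound for the non-zero numbers among $(f^a)^\top P_Sf^{a'}$, with $S\ne\emptyset$, and $(f^a)^\top P_Se$, with $S\ni B$. Here $a,a'\in\{1,2\}$. All these numbers are non-negative by Lemma 5, and $(f^a)^\top P_Sf^a>0$. Choose rationals

$$L\ge\max\{1,\|f^1\|+\|f^2\|\},\qquad M=\frac{4L}{\lambda},\qquad 0<\varepsilon\le\frac{\lambda}{6LM},$$

and define

$$D=f^1(f^1)^\top+f^2(f^2)^\top+\varepsilon(H_0+H_1+H_2).$$

Take $\varepsilon$ small enough that $D$ has positive entries. It is positive definite, because $H_0,H_1,H_2$ are positive semidefinite and their ranges span $\mathbb R^m$. It is also rational and computable from the instance.

For $x\in\mathbb R^m$, write $z_a=(f^a)^\top x$ for $a=1,2$, and $w_a=H_ax$ for $a=0,1,2$. Then

$$Dx=z_1f^1+z_2f^2+\varepsilon(w_0+w_1+w_2).$$

Put $\bar z=\max\{z_1,z_2\}$. For $a=1,2$, let

$$\mathcal X_a=\{x:\ \|w_1\|\le Mz_1,\ \ \|w_2\|\le Mz_2,\ \ \|w_0\|\le Mz_a\}.$$

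On either set, $z_1,z_2\ge0$ and $\|w_0+w_1+w_2\|\le3M\bar z$. Primes below denote the corresponding quantities for $x'=P_SDx$.

**(A) If $S\ni B$ and $S\ne Z_a$, then $P_Se\in\mathcal X_a$.**

For $x=P_Se$, each of $w_0,w_1,w_2$ has norm at most $1\le M\lambda$. If $S$ is not a port, then $z_1,z_2\ge\lambda$. If $S$ is the other port, then $w_1=w_2=0$, both $z_1$ and $z_2$ are non-negative, and $z_a\ge\lambda$.

**(B) If $S$ is a block, then $P_SD$ maps each $\mathcal X_a$ into itself.**

By the orthogonality of the spaces (12), for $i=1,2$,

$$z_i'=(f^i)^\top P_S(z_if^i+\varepsilon w_i),\qquad w_i'=H_iP_S(z_if^i+\varepsilon w_i),\qquad w_0'=\varepsilon H_0P_Sw_0. \tag{14}$$

Therefore

$$z_i'\ge(\lambda-\varepsilon LM)z_i\ge\frac{\lambda z_i}{2},\qquad \|w_i'\|\le2Lz_i\le Mz_i',\qquad \|w_0'\|\le\varepsilon Mz_a\le Mz_a'.$$

**(C) If $S$ is non-empty and not a block, then $P_SD$ maps $\mathcal X_1\cup\mathcal X_2$ into $\mathcal X_1\cap\mathcal X_2$.**

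By Lemma 5(a), for $i=1,2$,

$$z_i'\ge(\lambda-3\varepsilon LM)\bar z\ge\frac{\lambda\bar z}{2}.$$

Each of $w_0',w_1',w_2'$ has norm at most $\|x'\|\le(L+3\varepsilon M)\bar z\le2L\bar z\le Mz_i'$.

**(D) If $x\in\mathcal X_a$, $S\ni B$ and $S\ne Z_a$, then $e^\top P_SDx\ge0$.**

If $S$ is not a port, Lemma 5(b) bounds the value below by $(\lambda-3\varepsilon M)\bar z\ge0$. If $S$ is the other port, then $P_Sw_1=P_Sw_2=0$, and the value is at least $(\lambda-\varepsilon M)z_a\ge0$.

Now take a sequence of non-empty sets with $k\ge1$ and $B\in S_0\cap S_k$. Unless $\{S_0,S_k\}=\{Z_1,Z_2\}$, some port $Z_a$ differs from both ends. By (A)–(C), the successive vectors stay in $\mathcal X_a$, and (D) gives $\Phi\ge0$.

If some interior set is not a block, then (A)–(C) put the vector in $\mathcal X_1\cap\mathcal X_2$ from that point on. Again (D) gives $\Phi\ge0$.

It remains to consider sequences that run from one port to the other through blocks. Transposing (11) reverses the sequence, so we may take $S_0=Z_1$ and $S_k=Z_2$. Initially $z_1=0$ and $w_1=0$, and (14) preserves both equalities. At the last step, $e^\top P_{Z_2}f^2=0$ and $P_{Z_2}w_2=0$. Only $w_0$ contributes, and (14) gives

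$$\Phi=\varepsilon^k\Psi.$$

By Lemma 6, the penalty is safe if and only if the instance has no solution. $\square$

## F Proof of Corollary 1

Unsafe instances can be recognized by searching for a violation of (11).

*(i)* Suppose every safe instance had a semialgebraic certificate. Fix a template for a semialgebraic set, consisting of a number of polynomials, a degree bound and a Boolean combination of sign conditions. The assertion that some real coefficients make this set a certificate is a first-order sentence over the reals, by (6) and the finiteness of $\mathcal R$. Such sentences are decidable [21]. Enumerating templates would therefore recognize the safe instances. Running both searches in parallel would decide safety, contradicting Theorem 4.

*(ii)* For fixed $n$, the existence of an admissible symmetric network, prices and intensities that raise aggregate harm is also a first-order sentence over the reals. A computable bound on $n$ would again decide safety. $\square$

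## G Proof of Theorem 5

Networks with row sums at most $r$ are admissible. By Lemma 1, term $\ell$ of (5) has absolute value at most $|h|_{C^{-1}}|b|_{C^{-1}}(\gamma r)^\ell$. This gives finiteness and the truncation bound. Being a finite-valued supremum of linear functions, $W=W_r$ is continuous, convex and positively homogeneous, and hence subadditive.

For the lower bound, apply Lemma 3 with $\omega=r/(N+1)$. The row sums are at most $r$. As $N\to\infty$, we have $\omega^2N\to0$ and $\omega N\to r$. So (8) converges to any prescribed sum in (5).

For the upper bound, put $W^+=\max\{W,0\}$. Separating the term $\ell=0$ in (5) gives

$$W(v)=\sup_{R\in\mathcal R}\big\{h^\top Rv+rW^+(DRv)\big\}.$$

Let $y_i$ be agent $i$'s change in equilibrium effort, and put $v_i=t_ib+\sum_jg_{ij}Dy_j$. By (2) and Lemma 2, $y_i$ lies in the closed convex hull of $\{Rv_i:R\in\mathcal R\}$. The function $y\mapsto h^\top y+rW^+(Dy)$ is convex and continuous, so

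$$h^\top y_i+rW^+(Dy_i)\le W(v_i)\le t_iW(b)+\sum_jg_{ij}W^+(Dy_j).$$

Sum over $i$ and use $\sum_ig_{ij}\le r$. The terms in $W^+$ on the right are then at most those on the left, which leaves

$$\sum_ih^\top y_i\le W(b)\sum_it_i.\qquad\square$$
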